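# Learning when to leave and how to route in time-dependent FIFO networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A driver crosses an acyclic network $T$ times. The travel time on each edge has an unknown distribution that depends on the entry time, measured on a clock with $H$ ticks. We assume no smoothness, only the stochastic first-in-first-out (FIFO) property. The driver chooses a departure time, may wait and reroute at nodes, and earns a known nondecreasing function of the departure time plus a known unimodal function of the arrival time. We give a polynomial-time algorithm with regret $m\,n^{4/3}\,T^{2/3}\,\mathrm{polylog}(HT)$ against the best adaptive policy on $n$ nodes and $m$ edges. The exponent $2/3$ is optimal. If FIFO, rerouting or waiting is removed, the worst-case regret stays linear for $\Omega(H)$ rounds, even on networks with $O(\log H)$ edges.

**Keywords:** On-time arrival; Departure time choice; Time-dependent networks; Online learning; Stochastic FIFO

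## 1. Introduction

Jiang, Samaranayake and Zhao [7] showed how to learn a route together with a departure time so that a driver reaches a customer punctually. Their travel time distributions are the same at every hour, so a change of departure time only translates the arrival time. In real traffic, leaving a minute later can mean meeting a queue or missing a connection. Each edge then has a different unknown distribution at each instant, and these distributions may change abruptly at unknown times. We show that the first-in-first-out property is enough to make this problem learnable, provided the driver may wait and reroute.

**Problem formulation:** Let $G=(V,E)$ be a directed acyclic graph with $m$ edges, possibly parallel, and nodes $v_1<\dots<v_n$ in topological order. Every node lies on a route from the origin $v_1$ to the destination $v_n$. Times belong to $[H]=\{1,\dots,H\}$, where $H$ may be exponentially large.

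A driver who enters edge $e$ at time $x$ leaves it at a random time $Y_e(x)\in\{x,\dots,H\}$. Given the past, the law of this time depends only on $(e,x)$. We write $P_e\varphi(x)=\mathbb E[\varphi(Y_e(x))]$.

**Assumption 1 (stochastic FIFO [18]).** For all $e$ and $y$, the probability $\Pr[Y_e(x)\le y]$ is nonincreasing in $x$. Equivalently, $P_e\varphi$ is nonincreasing whenever $\varphi$ is.

A *policy* chooses a departure time $D$, at which the driver is placed at $v_1$. At a node $v\ne v_n$ at time $\tau$, it chooses an outgoing edge $e$ and an entry time $x\ge\tau$. We call $(v,\tau,e,x)$ a *move*. The trip ends on reaching $v_n$, at a time $A$, and earns

$$g(D)+h(A).$$

Here $g:[H]\to[0,1]$ is nondecreasing and $h:[H]\to[0,1]$ is unimodal with peak $a$. Both functions and $a$ are known. After rescaling, the following objectives have this form:

- the probability of meeting a deadline or a time window;
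- linear earliness and lateness penalties [17], plus a linear price on travel time;
- the squared wait $(A-a)^2$ of [7], plus a linear price on travel time.

Route efficiency is thus priced here, whereas [7] imposes it as a constraint.

**The known-model case:** Put $\Phi^*_{v_n}=h$ and

$$\Phi^*_v(\tau)=\max_{e=(v,v'),\ x\ge\tau}P_e\Phi^*_{v'}(x).$$

The best expected payoff is $\mathrm{opt}=\max_D\{g(D)+\Phi^*_{v_1}(D)\}$. It is attained by a deterministic policy $\pi^*$, whose departure time we denote by $D^*$.

**The online learning problem:** The laws of the $Y_e(x)$ are unknown. In each of $T$ rounds the learner makes one trip and observes only the exit times on that trip. Its regret is

$$\mathrm{Reg}(T)=T\cdot\mathrm{opt}-\mathbb E\sum_{t=1}^T\big(g(D_t)+h(A_t)\big).$$

**Contributions:** Throughout, $\tilde O$ hides a fixed power of $\log(2HT)$.

**Theorem 1.1.** *In the model above, under Assumption 1, Algorithm 1 satisfies*

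$$\mathrm{Reg}(T)=\tilde O\big(m\,n^{4/3}\,T^{2/3}\big).$$

*It uses a number of arithmetic operations and evaluations of $g$ and $h$ that is polynomial in $m$, $T$ and $\log H$.*

To our knowledge, this is the first regret bound for time-dependent stochastic routing that needs no smoothness or parametric model and is polylogarithmic in the number of time steps. Theorem 3.7 gives a lower bound of order $m^{1/3}T^{2/3}$, so the exponent of $T$ is optimal.

Theorem 3.8 shows that FIFO, rerouting and waiting are each needed for such a guarantee. In particular, learning the best fixed route by driving fixed routes can take exponentially many trips, although polynomially many suffice for the best adaptive policy.

The main difficulty is that the value of an edge can jump at unknown entry times. Bisection would locate the jumps, but the driver may be unable to reach the edge by the time that bisection wants to test. Moreover, accuracy $\Delta$ calls for about $\Delta^{-3}$ test trips. If each has constant regret, the result is $T^{3/4}$.

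We therefore offer a small artificial reward for each test, and make a test trip only if that reward covers its regret. Any test that cannot be made on these terms concerns times that the optimal policy rarely uses. Finding the affordable trips is itself a learning problem, but a cheaper one, because we need to estimate only the *increase* in value caused by the reward.

## 2. Related work

Hall [3] observed that adaptive policies can outperform fixed routes when travel times are random and time-dependent. Wellman, Ford and Larson [18] introduced Assumption 1 under the name stochastic consistency. Samaranayake, Blandin and Bayen [14] used a stochastic FIFO condition for on-time arrival. These papers take the distributions as given.

The closest learning results are [7] and the later paper of Hu, Samaranayake and Jiang [5]. The first obtains logarithmic, gap-dependent regret for the squared wait against an approximate benchmark. The second obtains $\sqrt T$ regret for a mean–standard deviation objective. Both use fixed routes and time-independent distributions. Zhou, Lai and Chow [20] study a bandit over listed routes and departure times experimentally. Agarwal, Ghuge and Nagarajan [1] learn adaptive policies for monotone stochastic problems in which each item has a single fixed distribution.

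Our problem is an episodic Markov decision process, but the standard bounds do not yield Theorem 1.1. Tabular bounds [2] grow polynomially with $H$. Discretization methods [12,16] require smoothness in a known metric. The eluder dimension [13] of the monotone functions on $[H]$ is of order $H$, and the coverability coefficient [19] of our process is at least of that order. Jiang and Powell [6] exploit monotone value functions and prove asymptotic convergence.

Several of our ingredients are borrowed. Binary search for geometrically spaced values comes from approximation schemes for monotone dynamic programs [4], and adaptive subdivision for monotone functions is classical [11]. Learning to reach states while discarding those that are hard to reach is standard in reward-free exploration [8,10]. Estimating a difference from a reference value function is the variance reduction idea of [15]. The proof of Theorem 3.7 adapts the pricing lower bound of Kleinberg and Leighton [9].

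## 3. Our algorithm and analysis

Put $\Delta_*=m\,n^{4/3}T^{-1/3}$. We assume $\Delta_*\le1$, since otherwise any policy satisfies the regret bound. We use the parameters

$$\ell=\lceil\log_2(HT)\rceil+8,\qquad \iota=\ln(3T^2),\qquad \eta=\frac1{4n},\qquad C=1120\,m\ell^2 .$$

### 3.1. Algorithm

The algorithm maintains two kinds of objects.

A *bracket* consists of step functions $W_e,U_e:[H]\to[0,1]$ such that

$$W_e\le P_e\Phi_{v'}\le U_e\qquad\text{for every }e=(v,v'),\tag{1}$$

where

$$\Phi_{v_n}=h,\qquad \Phi_v(\tau)=\max_{e\text{ leaving }v,\ x\ge\tau}W_e(x).$$

Its value is $\Phi_0=\max_D\{g(D)+\Phi_{v_1}(D)\}$, and its *greedy policy* makes the choices that attain these maxima. Each $\Phi_v$ with $v\neq v_n$ is nonincreasing. In our brackets, every $W_e$ has total variation at most 2.

An *access function* for $v$ is a nondecreasing function $p_v:[H]\to[0,1]$. For each $x$ with $p_v(x)>0$, it comes with a known policy that reaches $v$ by time $x$ with probability at least $p_v(x)$. We take $p_{v_1}\equiv1$.

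There are four procedures.

**Plan$(u,\Psi_u,b,\rho)$.** This procedure propagates an extra reward at a node $u\ne v_n$ back to the origin. It uses the current bracket and the access functions of the nodes before $u$. The input $\Psi_u$ is a nonincreasing step function with $0\le\Psi_u-\Phi_u\le b$, and $\rho$ is an accuracy parameter.

Set $\Psi_v=\Phi_v$ for $v>u$, and write $Z_v=\Psi_v-\Phi_v$. Process the nodes $v<u$ in reverse order. For each $e=(v,v')$, start with $B_e=W_e$. If $v'\le u$, we improve $B_e$ by estimating $f=P_eZ_{v'}$ at selected times.

To *probe* a time $x$, make $M=\lceil 8b\iota/(\eta\rho)\rceil$ trips with the access policy for $(v,x)$. Whenever the driver reaches $v$ by time $x$, enter $e$ at $x$ and record $Z_{v'}(Y_e(x))$. Complete each trip arbitrarily. If there are $k$ records with mean $\hat f$, put

$$\underline f(x)=\frac{\max\{0,\ \hat f-2b\iota/(\eta k)\}}{1+\eta/2},\qquad B_e(x)=W_e(x)+\underline f(x),$$

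with $\underline f(x)=0$ if $k=0$. Within a call, each pair $(e,x)$ is probed at most once.

To select the times, split $[H]$ into maximal intervals on which $W_e$, $U_e$ and $p_v$ are constant. Take each such interval $[\alpha,\beta]$ with $p_v>0$, and each *level* $y=b(1-\eta)^j\ge(1-\eta)\rho$ with $j\ge0$. Binary search finds $x_y\in[\alpha-1,\beta]$ such that

$$\big(x_y=\alpha-1\ \text{ or }\ \underline f(x_y)\ge y\big)\quad\text{and}\quad\big(x_y=\beta\ \text{ or }\ \underline f(x_y+1)<y\big).\tag{2}$$

This takes at most $\ell$ probes and does not require $\underline f$ to be monotone.

After treating all edges leaving $v$, set $\Psi_v(\tau)=\max_{e,\,x\ge\tau}B_e(x)$. Then $\Psi_v$ is nonincreasing and $0\le Z_v\le b$.

Finally put $\Psi_0=\max_D\{g(D)+\Psi_{v_1}(D)\}$. Return the *gain* $z=\Psi_0-\Phi_0$ and the *planned policy*. This policy attains the maxima defining $\Psi_0$ and $\Psi_v$ for $v<u$, and follows the bracket's greedy policy at nodes after $u$. Its action at $u$ is left to the caller.

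**Access.** Let $p_*$ be the largest power of 2 not exceeding $\Delta_*/(4n)$. In this procedure only, run Plan with $g=h=0$ and the bracket $W=U=0$.

For $u=v_2,\dots,v_{n-1}$ in turn, let $z(x)$ be the gain of

$$\text{Plan}\big(u,\ \mathbb 1\{\cdot\le x\},\ 1,\ p_*/(16n\ell)\big),$$

computed when first needed. For each $p\in\{1,\frac12,\dots,p_*\}$, use binary search to find $s(p)\in[1,H+1]$ such that

$$\big(s(p)=H+1\ \text{ or }\ z(s(p))\ge p\big)\quad\text{and}\quad\big(s(p)=1\ \text{ or }\ z(s(p)-1)<p\big).$$

Let $p_u(\tau)$ be the largest $p$ with $s(p)\le\tau$, or 0 if there is none. The associated policy is the one planned for $s(p)$.

**Sample$(e,X,J)$.** This procedure tries to collect $\lceil\iota/J^2\rceil$ fresh exit times of $e=(u,v')$ for each entry time in $X$. A time is *unfinished* until it has that many. Put $b=(C+1)J$, and let $\Delta$ be the current accuracy in Algorithm 1. While some time is unfinished, do the following.

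1. Set $\Psi_u(\tau)=\max\big\{\Phi_u(\tau),\ \max_{x\ge\tau\text{ unfinished}}(W_e(x)+b)\big\}$.
2. Call Plan$(u,\Psi_u,b,\Delta/(16n\ell))$. If $z<2\Delta$, end the procedure.
3. Repeat the planned policy until one more time is finished. On reaching $u$ at a time $\tau$ with $\Psi_u(\tau)>\Phi_u(\tau)$, enter $e$ at a maximizing unfinished $x$ and record the exit time. At other times, follow the bracket's greedy policy at $u$.

The *cells* of $e$ at scale $J$ are obtained by cutting $[H]$, from left to right, into maximal intervals on which $W_e$ has oscillation at most $J$. There are at most $2/J+1$ cells. When Sample ends, its *shadow* is the set of times $x'$ whose cell contains an unfinished $x\ge x'$. The shadow meets each cell in an initial segment.

**Refine$(e,\varphi)$.** This procedure bounds $F=P_e\varphi$ for a nonincreasing $\varphi:[H]\to[0,1]$. Let $J_*$ be the largest power of 2 not exceeding $\Delta/(40n)$.

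For each $J\in\{1,\frac12,\dots,J_*\}$, start with the cells at scale $J$ as the active intervals, and make passes until none is active. In a pass, call Sample$(e,X,J)$ with $X$ the set of endpoints of the active intervals. For each finished $x$, let $\hat F(x)$ be the mean of $\varphi$ over its records. Treat each active interval $[\alpha,\beta]$ by the first rule that applies.

- (a) If $\beta$ is in the shadow, discard the interval.
- (b) If $\alpha$ is in the shadow, replace the interval by its two halves.
- (c) If $\hat F(\alpha)-\hat F(\beta)>3J$, replace it by its two halves.
- (d) Otherwise, retire it.

Endpoints outside the shadow are finished, so rule (c) is well defined. Return

$$F^-(\tau)=\max\Big\{0,\max_{x\ge\tau}(\hat F(x)-J)\Big\},\qquad F^+(\tau)=\min\Big\{1,\min_{x\le\tau}(\hat F(x)+J)\Big\}.$$

The inner extrema range over all estimates made in the call, each with its own scale $J$.

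> **Algorithm 1** (halted as soon as $T$ trips have been made)
>
> 1. Run Access. Set $W_e\equiv0$ and $U_e\equiv1$ for all $e$, and set $\Delta=n$.
> 2. While $\Delta>\Delta_*$, run an *epoch*. Build a new bracket $(W',U')$, with value functions $\Phi'$, by treating the nodes in reverse order. All calls to Sample in the epoch use the old bracket.
>    - For $e=(v,v')$ with $v'\ne v_n$, let $(W'_e,U'_e)=\text{Refine}(e,\Phi'_{v'})$.
>    - For $e=(v,v_n)$, put $h_1(\tau)=h(\max\{\tau,a\})$ and $h_2(\tau)=h(a)-h(\min\{\tau,a\})$. Let $(F_i^-,F_i^+)=\text{Refine}(e,h_i)$ for $i=1,2$. Set $W'_e=F_1^--F_2^+$ and $U'_e=F_1^+-F_2^-$, both clipped to $[0,1]$.
>
>    Then replace the old bracket by the new one and halve $\Delta$.
> 3. Follow the greedy policy of the last bracket in all remaining rounds.

The functions $h_1$ and $h_2$ are nonincreasing, take values in $[0,1]$, and satisfy $h=h_1-h_2$. There are at most $\ell$ scales $p$ and at most $\ell$ scales $J$. Singletons are never halved, so Refine makes at most $\ell$ passes per scale.

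### 3.2. Notations for analysis

Call a probe *accurate* if

$$(1-\eta)f(x)-\rho/p_v(x)\le\underline f(x)\le f(x).\tag{3}$$

Call an estimate in Refine *accurate* if $|\hat F(x)-F(x)|\le J$.

**Lemma 3.1.** *With probability at least $1-1/T$, all probes and estimates completed within $T$ rounds are accurate.*

**Proof.** In each case the function being averaged is fixed before its samples are drawn. By Hoeffding's inequality, an estimate in Refine fails with probability at most $2e^{-\iota}$.

For a probe, condition on $k\ge1$. The records lie in $[0,b]$ and have variance at most $bf$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,

$$|\hat f-f|\le\sqrt{\frac{2bf\iota}{k}}+\frac{2b\iota}{3k}\le\frac{\eta f}{2}+\frac{2b\iota}{\eta k}.$$

This gives $(1-\eta)f-4b\iota/(\eta k)\le\underline f\le f$.

Write $p=p_v(x)$. If $Mp\ge8\iota$, Chernoff's bound gives $k\ge Mp/2$ with probability at least $1-e^{-\iota}$, and (3) follows. If $Mp<8\iota$, then $\rho/p\ge b$ and the lower bound in (3) is trivial. The access probability $p$ used here is valid whenever all earlier probes are accurate, by Lemma 3.4 below.

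Each trip serves at most one probe or estimate, so at most $T$ of them receive a trip. A union bound on the first failure gives $3Te^{-\iota}=1/T$. □

Lemmas 3.2–3.6 are deterministic statements. They hold as long as all probes and estimates completed so far are accurate.

The *reference trip* follows $\pi^*$, but is stopped if it arrives at a node $v\ne v_n$ at a time $\tau$ with $p_v(\tau)=0$. We use the following notation.

- $\kappa$ is the probability that the reference trip is stopped.
- $\nu_u$ is the sub-probability law of its arrival time at $u$, including an arrival at which it is stopped.
- $\langle\varphi\rangle$ is the expected sum of $\varphi$ over its moves.
- $\langle\varphi\rangle_u$ is the same sum restricted to moves from nodes before $u$.

Both $\nu_u$ and $\langle\cdot\rangle_u$ depend only on the access functions of nodes before $u$. For a move $(v,\tau,e,x)$, put

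$$w=U_e(x)-W_e(x),\qquad\gamma=\Phi_v(\tau)-W_e(x),\qquad q=1/p_v(\tau).$$

Also put $\gamma_0=\Phi_0-g(D^*)-\Phi_{v_1}(D^*)$. All four quantities are nonnegative.

**Lemma 3.2.** *Started at $(v,\tau)$, the greedy policy of a bracket has $\mathbb E\,h(A)\ge\Phi_v(\tau)$. Hence its expected payoff is at least $\Phi_0$, and $\Phi_0\le\mathrm{opt}$. Moreover,*

$$(\mathrm{opt}-\Phi_0)+\gamma_0+\langle\gamma\rangle\le\langle w\rangle+\kappa.\tag{4}$$

**Proof.** The first claim follows from the lower bound in (1) by backward induction.

By the upper bound in (1), every move satisfies $\Phi_v(\tau)\ge\gamma-w+P_e\Phi_{v'}(x)$. Sum this along the reference trip. The expected value of $\Phi$ where that trip ends is at least $\mathrm{opt}-g(D^*)-\kappa$. Therefore

$$\Phi_{v_1}(D^*)\ge\langle\gamma\rangle-\langle w\rangle+\mathrm{opt}-g(D^*)-\kappa,$$

which is (4). □

### 3.3. Planning and access

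**Lemma 3.3.** *A call to Plan has the following properties.*

*(i) Run the planned policy. Let $R=\Psi_u(\tau)$ if it reaches $u$ at time $\tau$, and let $R=h(A)$ if it avoids $u$. Then $\mathbb E[g(D)+R]\ge\Psi_0$.*

*(ii) The gain satisfies*

$$z\ge\tfrac12\int Z_u\,d\nu_u-\gamma_0-\langle\gamma+w+2\rho q\rangle_u.$$

**Proof.** By (1) and (3), $B_e\le P_e\Psi_{v'}$ for every edge $e=(v,v')$ with $v<u$. Part (i) follows by backward induction, using Lemma 3.2 at nodes after $u$.

For (ii), we first show that every reference move $(v,\tau,e,x)$ with $e=(v,v')$ and $v<u$ satisfies

$$Z_v(\tau)\ge(1-\eta)^2f(x)-\gamma-w-2\rho q,\qquad f=P_eZ_{v'}.\tag{5}$$

If $v'>u$, then $f=0$ and there is nothing to prove. Otherwise $p_v(x)\ge p_v(\tau)>0$, so $x$ lies in one of the searched intervals $[\alpha,\beta]$. For $\alpha\le x'\le x$, Assumption 1 and (1) give

$$f(x')=P_e\Psi_{v'}(x')-P_e\Phi_{v'}(x')\ge P_e\Psi_{v'}(x)-U_e(x)\ge f(x)-w.$$

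By (3), every probed $x'\in[\alpha,x]$ therefore satisfies

$$\underline f(x')\ge\sigma:=(1-\eta)(f(x)-w)-\rho q .$$

If $\sigma<\rho$, the right side of (5) is negative, and (5) holds. Otherwise $\rho\le\sigma\le b$, so some level $y$ lies in $[(1-\eta)\sigma,\sigma]$. The second condition in (2) forces $x_y\ge x$. The first condition then gives

$$\Psi_v(\tau)\ge B_e(x_y)\ge W_e(x)+(1-\eta)\sigma .$$

Subtracting $\Phi_v(\tau)=W_e(x)+\gamma$ proves (5).

Now iterate (5) along the reference trip until it reaches $u$, passes $u$ or is stopped. In the last two cases use $Z\ge0$. There are fewer than $n$ moves, and $(1-\eta)^{2n}\ge\frac12$. Hence

$$Z_{v_1}(D^*)\ge\tfrac12\int Z_u\,d\nu_u-\langle\gamma+w+2\rho q\rangle_u.$$

Since $z\ge Z_{v_1}(D^*)-\gamma_0$, part (ii) follows. □

This proof does not use the optimality of $\pi^*$. It therefore applies, with the same reference trip, to the zero payoffs used in Access.

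**Lemma 3.4.** *Access returns valid access functions with $\langle q\rangle\le8n\ell$ and $\kappa\le\Delta_*$.*

**Proof.** By Lemma 3.3(i), the policy planned for $x$ reaches $u$ by time $x$ with probability at least $z(x)$. This proves validity.

We show by induction on $u$ that, for every scale $p$,

$$\nu_u\{p_u<p\}\le4p.\tag{6}$$

This is trivial for $v_1$. At any node where it holds, we have $\nu_u\{p_u=p\}\le8p$ for every scale, so the moves from that node contribute at most $8\ell$ to $\langle q\rangle$.

Suppose (6) holds at all nodes before $u$. Then $\langle q\rangle_u\le8n\ell$. In Access we have $\gamma_0=\gamma=w=0$, so Lemma 3.3(ii) gives

$$z(x)\ge\tfrac12\nu_u([1,x])-p_*.$$

If $p_u(\tau)<p$, then $\tau\le s(p)-1$. Either $s(p)=1$, in which case there is no such $\tau$, or $z(s(p)-1)<p$. In the second case $\nu_u\{p_u<p\}\le2(p+p_*)\le4p$. This proves (6) and the bound on $\langle q\rangle$.

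Finally, $\kappa\le\sum_{u\ne v_n}\nu_u\{p_u<p_*\}\le4np_*\le\Delta_*$. □

### 3.4. The regret

The next lemma is the central step. Samples at scale $J$ cost regret proportional to $J$, and the samples that we fail to obtain matter little to the optimal policy.

**Lemma 3.5.** *Suppose that the current bracket has $\langle w\rangle\le\Delta$, where $\Delta\ge\Delta_*$. Then the following hold in Sample$(e,X,J)$.*

*(i) Given the past, the expected regret of a trip in step 3 is at most $b$ times the probability that the trip records an exit time.*

*(ii) The reference trip enters $e$ at a time in the shadow with probability at most $14\Delta/(CJ)$.*

**Proof.** By (4) and Lemma 3.4,

$$\mathrm{opt}-\Phi_0\le2\Delta,\qquad\gamma_0+\langle\gamma\rangle\le2\Delta.$$

(i) Suppose the trip reaches $u$ at time $\tau$. If it enters $e$ at an unfinished $x$ to make a record, its expected arrival payoff is at least

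$$P_e\Phi_{v'}(x)\ge W_e(x)=\Psi_u(\tau)-b.$$

Otherwise that payoff is at least $\Phi_u(\tau)=\Psi_u(\tau)$. By Lemma 3.3(i), the trip earns at least $\Psi_0-b\Pr[\text{record}]$ in expectation. Step 3 is executed only when $\Psi_0\ge\Phi_0+2\Delta\ge\mathrm{opt}$, which proves (i).

(ii) If the shadow is nonempty, the last call to Plan had $z<2\Delta$. In that call $2\rho\langle q\rangle\le\Delta$. Lemma 3.3(ii) gives

$$\int Z_u\,d\nu_u\le2(2\Delta+2\Delta+\Delta+\Delta)=12\Delta.$$

Consider a reference move $(u,\tau,e,x')$ with $x'$ in the shadow. The cell of $x'$ contains an unfinished $x\ge x'\ge\tau$, so

$$Z_u(\tau)\ge W_e(x)+b-\Phi_u(\tau)\ge b-J-\gamma=CJ-\gamma.$$

Since $Z_u$ and $\gamma$ are nonnegative, $CJ$ times the probability of such a move is at most $12\Delta+\langle\gamma\rangle\le14\Delta$. □

**Lemma 3.6.** *At the start of every epoch, and after the last one, the algorithm holds a bracket with $\langle w\rangle\le\Delta$. Its functions have $O(n\ell/\Delta)$ steps, and each $W_e$ has total variation at most 2. Every call to Sample at scale $J$ has $|X|\le16/J$.*

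**Proof.** The initial bracket has these properties because a trip has fewer than $n$ moves. Assume them at the start of an epoch, and consider a call to Refine. The function $F$ is nonincreasing by Assumption 1, so accuracy gives $F^-\le F\le F^+$. Thus the new functions satisfy (1). The functions $F^\pm$ are monotone, which gives the bound on total variation.

Fix a scale $J$ and a pass. Rule (b) applies to at most one interval per cell. An interval halved by rule (c) has $F(\alpha)-F(\beta)>J$, and the active intervals are disjoint, so rule (c) applies at most $1/J$ times. Hence at most $4/J$ intervals are halved and at most $8/J$ are ever active. This gives $|X|\le16/J$. Summing over passes and scales bounds the number of steps by $O(\ell/J_*)=O(n\ell/\Delta)$.

Let $\omega=F^+-F^-$. On an interval retired at scale $J$ we have $\omega\le5J$. A time with $\omega>5J$ therefore lies in a discarded interval, and hence in one of at most $\ell$ shadows at scale $J$. Also,

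$$\omega\le5J_*+\sum_J10J\cdot\mathbb 1\{\omega>5J\}.$$

By Lemma 3.5(ii), the expected contribution of $\omega$ to the reference trip is at most

$$5J_*\Pr[\text{the reference trip uses }e]+140\,\ell^2\Delta/C .$$

The width $U'_e-W'_e$ is at most the sum of two such functions $\omega$. Summing over edges gives

$$\langle w'\rangle\le10nJ_*+280\,m\ell^2\Delta/C\le\Delta/4+\Delta/4=\Delta/2.\qquad□$$

**Proof of Theorem 1.1.** A round has regret at most 2. By Lemma 3.1, the rounds after the first inaccurate probe or estimate contribute at most 2 in expectation. Whether a round comes before that point is determined by the past, so we may bound the conditional expected regret of the other rounds by the lemmas above.

*Trips in step 3 of Sample.* An epoch makes at most $2m\ell$ calls to Sample at scale $J$. Each makes at most $(16/J)\lceil\iota/J^2\rceil$ records. By Lemma 3.5(i), each record is charged $b=\tilde O(mJ)$. The epoch's total is

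$$\sum_{J\ge J_*}\tilde O(m^2/J^2)=\tilde O(m^2n^2/\Delta^2).$$

*Probes during an epoch.* A call to Plan treats at most $m$ edges. Each edge has $\tilde O(n/\Delta)$ intervals, each interval has $\tilde O(n)$ levels, and each level needs at most $\ell$ probes. At scale $J$, a probe takes $M=\tilde O(mn^2J/\Delta)$ trips. A call to Plan thus takes $\tilde O(m^2n^4J/\Delta^2)$ trips.

Each call to Sample makes at most $|X|\le16/J$ calls to Plan. The epoch therefore uses $\tilde O(m^3n^4/\Delta^2)$ trips for probes.

*Probes during Access.* There are at most $n\ell^2$ calls to Plan. Each makes $\tilde O(mn)$ probes of $\tilde O(n^3/\Delta_*)$ trips. The total is $\tilde O(mn^5/\Delta_*)$, which is $\tilde O(m^3n^4/\Delta_*^2)$ because $n\le m+1$.

*The remaining rounds.* The last bracket has $\langle w\rangle\le\Delta_*$. By Lemmas 3.2 and 3.4, its greedy policy loses at most $2\Delta_*$ per round.

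The values of $\Delta$ in successive epochs halve and all exceed $\Delta_*$. Hence

$$\mathrm{Reg}(T)\le\tilde O(m^3n^4/\Delta_*^2)+2\Delta_*T+2=\tilde O\big(m\,n^{4/3}T^{2/3}\big).$$

Apart from $g$, $h$, $h_1$ and $h_2$, which are only evaluated at single points, every stored function is a step function with polynomially many steps. Because $g$ is nondecreasing, each maximum over $D$ is attained at the right end of a step. This gives the bound on the number of operations. □

### 3.5. Lower bounds

**Theorem 3.7.** *Let $T\ge m$. For every learner there is an instance satisfying Assumption 1, with $m$ parallel edges and $H=O((T/m)^{1/3})$, on which $\mathrm{Reg}(T)\ge m^{1/3}T^{2/3}/48$.*

**Proof.** Put $K=2\lceil(T/m)^{1/3}\rceil$, $H=K+2$ and $\varepsilon=1/(4K)$. Let $g(D)=\varepsilon\min\{D,K\}$ and $h(A)=\mathbb 1\{A\le K+1\}$.

In the base instance, an edge entered at $x\le K$ is left at $K+1$ with probability $3/4-\varepsilon x$. In all other cases it is left at $K+2$. Some pair $(e,x)$ with $x\le K$ is used at most $T/(mK)\le T/2$ times in expectation. Raise its on-time probability by $\varepsilon$. Assumption 1 still holds, and every trip that does not use this pair now has regret at least $\varepsilon$.

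One use of the pair contributes at most $16\varepsilon^2/3$ to the Kullback–Leibler divergence from the base instance to the modified one. The total divergence is at most $T/(3mK^3)\le1/24$. By Pinsker's inequality, the pair is used at most $T/2+T/6$ times in expectation in the modified instance. The regret there is at least $\varepsilon T/3$, and $K\le4(T/m)^{1/3}$ gives the claim. □

**Theorem 3.8.** *Let $k\ge1$ and $N=2^k$. In each setting below, for every learner there is an instance with $O(k)$ edges, $H\le24N$ and $g=0$ that has the stated regret.*

*(i) Without Assumption 1, $\mathrm{Reg}(T)\ge T/8$ for $T\le N/2$.*

*(ii) Under Assumption 1 with waiting forbidden, the regret against the best policy without waiting is at least $T/8$ for $T\le N/2$. The objective is the squared wait.*

*(iii) Under Assumption 1 with the route fixed before each departure, the regret against the best fixed route is at least $T/8$ for $T\le N/2$, even if waiting is allowed. The objective is the probability of meeting a deadline.*

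*(iv) In the model of Theorem 1.1, $\mathrm{Reg}(T)\ge\min\{T,k-1\}/8$. Thus the dependence on $H$ cannot be removed.*

**Proof.** Each construction has a secret drawn uniformly from $N$ values, so it suffices to consider deterministic learners. All exit times are capped at $H$.

For (i), (ii) and (iv), let $H=12N$ and $h(A)=1-((A-8N)/8N)^2$, and let the secret be $x^*\in[N]$. Arriving at $4N$ or $12N$ loses $1/4$ compared with arriving at $8N$.

*Construction for (i).* Use one edge, which is left at $8N$ if entered at $x^*$ and at $12N$ otherwise.

*Construction for (ii).* The first edge maps $x$ to $2x+1$, except that it maps $x^*$ to $2x^*$. Next come $k$ pairs of parallel edges, with delays $0$ and $2^j$ in pair $j$. The last edge is left at $4N$, $8N$ or $12N$ according as it is entered before, at or after time $2N$. All these maps are nondecreasing. By parity, a driver who cannot wait is able to arrive at $8N$ if and only if the departure time is $x^*$.

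*Construction for (iii).* Let $H=24N$ and $h(A)=\mathbb 1\{A\le10N\}$. A *ladder* consists of $k$ pairs of parallel edges in series. The two edges of pair $j$ act by the nondecreasing maps

$$x\mapsto\begin{cases}x+2^j,&x\le5N,\\ \max\{x,\,5N+2^j\},&x>5N,\end{cases}\qquad\qquad x\mapsto\begin{cases}x,&x\le5N,\\ x+2^j,&x>5N.\end{cases}$$

Its routes are indexed by $i\in\{0,\dots,N-1\}$. Route $i$ adds $2i$ for a driver who stays below time $5N$, and adds $2(N-1-i)$ for a driver who enters after time $6N$.

Place the following in series:

1. an edge whose delay is $0$ or $8N$ with equal probability;
2. a ladder;
3. an edge with delay 1, except for delay 0 at the entry time $1+2i^*$, where $i^*\in\{0,\dots,N-1\}$ is the secret;
4. a second ladder;
5. an edge whose delay is $0$ or $8N+1$ with equal probability.

By monotonicity, on any fixed route it is best to depart at time 1 and never wait. On route $(i,i')$, the driver then reaches the last edge at one of the two equally likely times

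$$1+2(i+i')+\mathbb 1\{i\ne i^*\}\qquad\text{and}\qquad12N-2-2(i+i').$$

The probability of arriving on time is therefore

$$\tfrac14\Big(1+\mathbb 1\big\{2(i+i')+\mathbb 1\{i\ne i^*\}\le2N-2\big\}+\mathbb 1\{i+i'\ge N-1\}\Big).$$

This equals $3/4$ for the route $(i^*,N-1-i^*)$ and is at most $1/2$ for every other route.

*Regret in (i)–(iii).* In each construction, the secret changes one edge at one entry time. Run the learner on the network without this change. Its first $t-1$ trips test at most $t-1$ values of the secret, and its choice in round $t$ can avoid the loss for at most one further value. For every other value, the true run agrees with this run up to the choice in round $t$, and that round has regret at least $1/4$. The average regret is thus at least $\sum_{t\le T}(1-t/N)/4\ge T/8$.

*Proof of (iv).* Use one edge, which is left at $4N$, $8N$ or $12N$ according as it is entered before, at or after $x^*$. Until it enters at $x^*$, the learner receives one bit per trip. It can therefore find fewer than $2^t$ values of $x^*$ within $t$ trips. Each round $t\le k-1$ has expected regret at least $1/8$. □

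## 4. Discussion

### 4.1. Networks with cycles

Suppose that $G$ has cycles, that each traversal draws a fresh exit time, and that a trip must reach the destination within $L$ edges. Index copies of the nodes by the number of edges used so far, merge the copies of the destination, and delete the nodes that lie on no route. The resulting network is acyclic, has $O(nL)$ nodes and at most $mL$ edges, and inherits Assumption 1. Theorem 1.1 gives regret $\tilde O(m\,n^{4/3}L^{7/3}T^{2/3})$ against the best policy that obeys the same limit.

### 4.2. Remaining questions

Theorems 1.1 and 3.7 determine the exponent of $T$, but leave a polynomial gap in $m$ and $n$. Theorem 3.8(ii) shows that waiting is needed when earliness is penalized. When $h$ is nonincreasing, an optimal policy never needs to wait, and we do not know whether an efficient learner does. Finally, our analysis prices travel time and does not cover the constraint of [7] on its expectation. Extending that paper's bound on constraint violations to time-dependent networks remains open.
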